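# The Limits of Momentum Acceleration in Proximal Alternating Gradient-Descent-Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ma and Zhou added momentum to proximal alternating gradient-descent-ascent (AltGDA). For regularized nonconvex-strongly-concave problems with condition number $\kappa$, they stated a complexity of $O(\kappa^{11/6}\epsilon^{-2})$ with a descent learning rate of order $\kappa^{-11/6}$. We determine how far both exponents can be improved when the ascent step uses momentum of arbitrary order. For their criterion and their form of update, the optimal complexity is $\Theta(\kappa^{9/8}\epsilon^{-2})$. Over all linear ascent rules and all heavy-ball parameters, the largest convergent learning rate is $\Theta(\kappa^{-3/4})$, and the optimal complexity for game stationarity is $\Theta(\kappa^{3/4}\epsilon^{-2})$. Hence no such method reaches the oracle rate $\sqrt\kappa\,\epsilon^{-2}$. All three limits are attained by adding one small, delayed, negative term to Nesterov's momentum.

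**Index Terms.** Minimax optimization, alternating gradient descent ascent, momentum, lower bound, complexity.

## I. Introduction

Adversarial training and robust learning lead to problems $\min_x\max_y f(x,y)$ in which $f$ is nonconvex in $x$ and strongly concave in $y$. Their first-order complexity is $\sqrt\kappa\,\epsilon^{-2}$ up to logarithms [5]–[8]. The methods known to attain this rate change the descent step by attaching $x$ to a proximal center. Gradient-descent-ascent (GDA) and AltGDA use an ordinary descent step, and their standard guarantee is $O(\kappa^2\epsilon^{-2})$ [2], [3].

Chen, Ma and Zhou [1] proposed to narrow this gap with momentum alone. Their algorithm, proximal-AltGDAm, combines a heavy-ball descent step with a Nesterov ascent step. Its exponent $11/6$ comes from balancing coefficients in a proof, and Nesterov's formula is only one way to combine past iterates. We therefore ask what the best possible ascent momentum achieves when the descent step is kept as it is.

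### A. Our Contribution

We allow the ascent player any linear recursion with constant coefficients, arbitrary finite memory and one gradient per iteration.

1. Every convergent method of this kind has descent learning rate $O(\kappa^{-3/4}/L)$ and needs $\Omega(\kappa^{3/4}\epsilon^{-2})$ iterations to reach game stationarity (Theorem 1).
2. Suppose that the descent step uses the current ascent iterate, as in [1], and that its momentum is at most $1-\kappa^{-5/8}$. Then the criterion of [1] needs $\Omega(\kappa^{9/8}\epsilon^{-2})$ iterations (Theorem 2).
3. One single-loop algorithm, under two tunings, attains these bounds from any feasible initialization and with arbitrary convex regularizers (Theorem 3).

**Table I.** Dependence on $\kappa$. The measures $G$ and $\rho$ are defined in Section II. The factor $\epsilon^{-2}$ and the initialization quantities, which differ between papers, are omitted.

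| | Ordinary descent step | Rate $L\eta_x$ | Complexity for $G$ | Complexity for $\rho$ |
|---|---|---|---|---|
| GDA, AltGDA [2], [3] | ✓ | $\kappa^{-2}$ | $O(\kappa^2)$ | – |
| Proximal-AltGDAm [1] | ✓ | $\kappa^{-11/6}$ | $O(\kappa^{11/6})$ | – |
| Smoothed AGDA [9] | × | – | $O(\kappa)$ after refinement | $O(\kappa)$ |
| MC-EGM [10] | × | – | – | $O(\sqrt\kappa)$ |
| Oracle bounds [6]–[8], [10] | either | – | $\Omega(\sqrt\kappa)$ | $\Omega(\sqrt\kappa)$ |
| **This work** | ✓ | $\Theta(\kappa^{-3/4})$ | $\Theta(\kappa^{9/8})$ | $\Theta(\kappa^{3/4})$ |

### B. Other Related Work

**Lower bounds for GDA-type algorithms:** Learning-rate restrictions and lower bounds are known for particular updates, including GDA, extragradient, optimistic GDA and stochastic GDA [11]–[13]. Our saddle-shaped quadratic is of the kind used in [11]. Bounds for whole classes of stationary linear methods go back to [14] in convex minimization. We borrow the slit-plane view of stability from gain-margin theory [15], and the use of rotating counterexamples from [16].

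**Momentum in games:** Negative momentum is known to stabilize alternating updates [17], [18]. Our delayed term is related to it and to dual smoothing [19]. Our convergence proof sums monotonicity inequalities over several time lags, following the multiplier method of [20], [21]. It does not rely on the analysis in [1].

## II. Problem Formulation and Preliminaries

As in [1], we study
$$\min_x\max_{y\in\mathcal Y}\ f(x,y)+g(x)-h(y).\tag{P}$$
The set $\mathcal Y$ is closed and convex, and we absorb its indicator into $h$. Let $\Phi(x)=\max_y\{f(x,y)-h(y)\}$, with maximizer $y^*(x)$.

**Assumption 1.**

1. On the whole space, $f$ is $L$-smooth and $f(x,\cdot)$ is $\mu$-strongly concave.
2. The functions $g,h$ are proper, closed and convex.
3. The sublevel sets of $\Phi+g$ are compact and its infimum is finite.

**Proposition 1** ([2]–[4]). *With $\kappa=L/\mu$, the map $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=\nabla_1f(x,y^*(x))$.*

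The criterion of [1] is $\|G(x_t)\|\le\epsilon$, where
$$G(x)=\eta_x^{-1}\big(x-\mathrm{prox}_{\eta_xg}(x-\eta_x\nabla\Phi(x))\big).$$
Game stationarity means $\rho(x_t,y_t)\le\epsilon$, where
$$\rho(x,y)=\mathrm{dist}\big(0,\nabla_1f(x,y)+\partial g(x)\big)+\mathrm{dist}\big(0,\nabla_2f(x,y)-\partial h(y)\big).$$
In complexity statements $\mathcal Y$ has finite diameter $R$, and the initial gap is
$$\Delta=\big[(\Phi+g)(x_0)-\inf(\Phi+g)\big]+\big[\Phi(x_0)-f(x_0,y_0)+h(y_0)\big]+LR^2.$$

The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants. We assume that $\kappa$ exceeds a large absolute constant. This costs nothing in upper bounds, since $\mu$ may be decreased.

## III. Proximal Alternating GDA with General Momentum

A *momentum AltGDA method* keeps the descent step of [1]:
$$x_{t+1}=\mathrm{prox}_{\eta_xg}\big(x_t+\beta(x_t-x_{t-1})-\eta_x\nabla_1f(x_t,y_t)\big),\qquad x_{-1}=x_0,\tag{1}$$
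with $\eta_x>0$ and $|\beta|<1$. Its ascent rule stores $N$ vectors $\mathsf m_t$ and evaluates one gradient $q_t=\nabla_2f(x_{t+1},\tilde y_t)$ per iteration. It may apply proximal mappings of $h$ to fixed linear combinations of the available vectors. We require only that, while these mappings act as the identity,
$$\mathsf m_{t+1}=\mathsf A\mathsf m_t+\mathsf b\,q_t,\quad \mathsf m_0=0,\quad y_t=y_0+\mathsf c^\top\mathsf m_t,\quad \tilde y_t=y_0+\tilde{\mathsf c}^\top\mathsf m_t.\tag{2}$$
Here $\mathsf A\in\mathbb R^{N\times N}$ and $\mathsf b,\mathsf c,\tilde{\mathsf c}\in\mathbb R^N$. All parameters, including $N$, may depend arbitrarily on $L$ and $\mu$.

The rule is *direct* if (2) identically satisfies either
$$y_{t+1}=\tilde y_t+\eta_yq_t\ \text{ for some } 0\le\eta_y\le\tfrac1{4\mu},\qquad\text{or}\qquad y_t=\tilde y_t.\tag{3}$$
The first case contains [1] and its extension to any extrapolation $\tilde y_t=y_t+\sum_j\gamma_j(y_t-y_{t-j})$. The second contains heavy-ball and optimistic ascent of every order.

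A method is *convergent* if $x_t,y_t,\tilde y_t$ are bounded and $x_{t+1}-x_t\to0$, from every initial point, on every unconstrained problem that satisfies Assumption 1 with $g=h=0$.

The following direct method attains our lower bounds.

**Algorithm 1** (Proximal AltGDA with delayed momentum).
**Input:** $x_0\in\mathrm{dom}\,g$, $y_{-n}=\dots=y_0\in\mathrm{dom}\,h$, learning rate $\eta_x$, delay $n$. For $t=0,1,\dots$,
$$\begin{aligned}
x_{t+1}&=\mathrm{prox}_{\eta_xg}\big(x_t-\eta_x\nabla_1f(x_t,y_t)\big),\\
\tilde y_t&=y_t+\Big(1-\frac{80}n\Big)(y_t-y_{t-1})-\frac4{n^2}(y_t-y_{t-n}),\\
y_{t+1}&=\mathrm{prox}_{h/L}\big(\tilde y_t+L^{-1}\nabla_2f(x_{t+1},\tilde y_t)\big).
\end{aligned}$$

The inertia of Nesterov's momentum feeds slow rotations between the two players. The delayed term reverses this effect on time scales longer than $n$, while preserving the accelerated response on shorter ones.

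## IV. Lower Bounds on the Learning Rate and Computation Complexity

In the transfer functions below and in all proofs, we normalize $L=1$, so that $\mu=1/\kappa$. Define
$$H=\mathsf c^\top(z-\mathsf A)^{-1}\mathsf b,\qquad \tilde H=\tilde{\mathsf c}^\top(z-\mathsf A)^{-1}\mathsf b,\qquad Q=\frac{(z-1)(z-\beta)}{\eta_xz},$$
$$Y=\frac{zH}{1+2\mu\tilde H},\qquad \tilde Y=\frac{z\tilde H}{1+2\mu\tilde H}.$$
On $f=xy-\mu y^2$, the ascent player answers $x_t=z^t$ with $y_t=Y(z)x_t$ and $\tilde y_t=\tilde Y(z)x_t$. An exact best response would have $Y=\kappa/2$. Our main tool limits how quickly a convergent method can respond.

**Proposition 2.** *Every convergent method satisfies, for all $0<s\le r\le1$,*
$$Y(1+s)\lesssim\frac{r^2}{s^2}\,Q(1+s)+\frac1{rs}.\tag{4}$$

We say that a method *needs $BL\Delta\epsilon^{-2}$ iterations* for a measure if the following holds. For every $\Delta>0$ and every sufficiently small $\epsilon$, some problem satisfying Assumption 1 has $g=0$, $h$ the indicator of a ball and initial gap at most $\Delta$, and the measure exceeds $\epsilon$ at all $t\le BL\Delta\epsilon^{-2}$.

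Where $f$ is concave in $x$, the ascent player must respond before $x_t$ escapes. Together with (4), this gives the first limit.

**Theorem 1.** *Every convergent momentum AltGDA method satisfies*
$$L\eta_x\le C\kappa^{-3/4}\big(1-\beta+\kappa^{-3/4}\big).$$
*It needs $c\,\kappa^{3/4}L\Delta\epsilon^{-2}$ iterations for each of the measures $\rho$ and $\|G\|$.*

The measure $G$ is more demanding, because it depends on the exact maximizer. We construct a problem on which $y^*(x_t)$ rotates slowly. The iterates miss one of its components, and that component produces a large primal gradient which the descent player never observes.

**Theorem 2.** *Every convergent direct method with $\beta\le1-\kappa^{-5/8}$ needs $c\,\kappa^{9/8}L\Delta\epsilon^{-2}$ iterations for $\|G\|$.*

This range of $\beta$ includes the values $\beta\le1/4$ used in [1], as well as the accelerated scaling $1-\Theta(\kappa^{-1/2})$.

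## V. Convergence and Computation Complexity of Algorithm 1

The upper bounds follow from one estimate on the increments and the tracking error.

**Proposition 3.** *Let Assumption 1 hold with $\mathcal Y$ bounded. Suppose that*
$$C\le n\le\kappa^{3/8},\qquad L\eta_x\le c\min\{n/\kappa,\ n^{-3}\},\tag{5}$$
*and let $t_0=\lceil1/(L\eta_x)\rceil$. Then Algorithm 1 satisfies*
$$\sum_{t\ge2t_0}\Big(\kappa\|x_t-x_{t-1}\|^2+\|y_t-y_{t-1}\|^2+\frac{n^2}{\kappa^2}\|y_t-y^*(x_t)\|^2\Big)\lesssim\kappa\eta_x\Delta.\tag{6}$$

**Corollary 1.** *Under (5), Algorithm 1 is convergent in the sense of Section III.*

**Theorem 3.** *Let Assumption 1 hold with $\mathcal Y$ bounded.*

1. *With $n=\lfloor\kappa^{1/4}\rfloor$ and $L\eta_x=c\kappa^{-3/4}$, Algorithm 1 reaches $\rho(x_t,y_t)\le\epsilon$ within $O\big(\kappa^{3/4}(1+L\Delta\epsilon^{-2})\big)$ iterations.*
2. *With $n=\lfloor\kappa^{3/8}\rfloor$ and $L\eta_x=c\kappa^{-9/8}$, it reaches $\|G(x_t)\|\le\epsilon$ within $O\big(\kappa^{9/8}(1+L\Delta\epsilon^{-2})\big)$ iterations.*

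**Remark 1.** The curvature of $\Phi$ can be of order $L\kappa$, so gradient descent against an exact best response requires $\eta_x=O(1/(L\kappa))$. Algorithm 1 permits a learning rate that is larger by a factor of order $\kappa^{1/4}$.

## VI. Conclusion

With the best ascent momentum, the complexity exponent $11/6$ of [1] becomes exactly $9/8$, and its learning-rate exponent becomes exactly $3/4$.

The lower bounds concern the iterates of constant-coefficient methods with one ascent gradient per iteration. They do not cover schedules, adaptive rules or a separate final refinement. We do not claim the exponent $9/8$ for indirect rules or for $\beta>1-\kappa^{-5/8}$, although Theorem 1 applies to both. Algorithm 1 stores $n$ past ascent iterates, and its constants have not been optimized.

## Appendix A. Auxiliary Lemmas

We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle a,b\rangle=\mathrm{Re}(\bar ab)$. Let $\bar\eta=\eta_x/(1-\beta)$. In Appendices A–D, $\chi$ is a smooth radial cutoff that equals $1$ up to radius $2$ and vanishes beyond radius $3$.

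Let $f^\circ$ be $\frac34$-smooth and $2\mu$-strongly concave in $y$. An *orbit* of $f^\circ$ is a solution of the unconstrained recursions (1)–(2) in which $y_t=\mathsf c^\top\mathsf m_t$ and $\tilde y_t=\tilde{\mathsf c}^\top\mathsf m_t$. The points $x_{-1},x_0$ are arbitrary, and $\mathsf m_0$ is any memory that can be reached from $0$ by suitable inputs. If $q_t=z^tq_0$ and $z$ is not an eigenvalue of $\mathsf A$, then $\mathsf m_t=(z-\mathsf A)^{-1}\mathsf b\,q_t$ solves the memory recursion. It is reachable by the Cayley–Hamilton theorem.

The first lemma places a normally initialized run on a prescribed orbit.

**Lemma 1.** *Given an orbit and $\epsilon_0>0$, there is a function*
$$f(x,\zeta,y)=f^\circ(x,y)+\tfrac\varepsilon2(\zeta-\zeta^*)^2+\psi(x,\zeta,y),$$
*with one extra primal coordinate $\zeta$, with $0<\varepsilon\le\frac34$, and with $\psi$ compactly supported and $\|\nabla^2\psi\|\le\mu$, such that the following holds for $t_1=N+2$ and the run from the origin.*

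- *For $t>t_1$, the run follows the orbit, and $\psi$ vanishes near the slice $\zeta=\zeta_t$.*
- *For $t\le t_1$, we have $|\partial_\zeta f|\ge\epsilon_0$ on that slice.*

*Proof.* Run (1) on $\frac\varepsilon2(\zeta-\zeta^*)^2$ from $0$. For small $\varepsilon$, the characteristic roots satisfy $|r_2|<r_1<1$. The increments are $\eta_x\varepsilon\zeta^*(r_1^t-r_2^t)/(r_1-r_2)$. So $\zeta_t$ increases strictly to $\zeta^*>0$ and is proportional to $\zeta^*$.

By reachability, we can prescribe the gradients of the first $t_1$ iterations so that $(x_{t_1-1},x_{t_1},\mathsf m_{t_1})$ agrees with the orbit. This determines the early query points. The slice $\zeta=\zeta_t$ contains only the descent query of iteration $t$ and the ascent query of iteration $t-1$. Let $p_t$ and $p_t'$ be the prescribed gradients minus those of $f^\circ$ at these two queries, with $p_{t_1}=p_0'=0$. Put
$$\psi=\sum_{t=0}^{t_1}\chi\big((x,\zeta-\zeta_t,y)/\varrho\big)\big(\langle p_t,x\rangle+\langle p_t',y\rangle\big).$$
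For large $\varrho$, the $t$-th cutoff equals $1$ near both queries. The gradient of $\psi$ is bounded independently of $\varrho$ and $\zeta^*$, and its Hessian is $O(1/\varrho)$.

Fix such a $\varrho$. Then take $\zeta^*$ so large that, for $t\le t_1$, we have $\zeta_{t+1}-\zeta_t>6\varrho$ and $\varepsilon(\zeta^*-\zeta_t)\ge\epsilon_0+\sup\|\nabla\psi\|$. Every early query now returns its prescribed gradient, and $\partial_\zeta\psi=0$ at all queries. ∎

**Lemma 2.** *Suppose that an orbit has a primal coordinate $\tau_t=\omega t$ with $\omega>0$, that $\mathsf m_t,q_t,y^*(x_t)$ are bounded along it, and that $f^\circ(x,0)+\sigma\tau$ is bounded below. If $\rho$ or $\|\nabla\Phi\|$ is at least $\epsilon_0>0$ along the orbit, and $\epsilon_0^2\ge B|\sigma|\omega$, then the method needs $\frac B8\Delta\epsilon^{-2}$ iterations for that measure.*

*Proof.* Here $O(1)$ means independent of the horizon $T$. Apply Lemma 1, and add $\frac1{32}\mathrm{dist}(x,\mathcal K)^2$, where $\mathcal K$ is the convex hull of $x_0,\dots,x_T$. The result is $1$-smooth and $\mu$-strongly concave. The run is unchanged up to time $T$, and the measure stays at least $\epsilon_0$.

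Take for $\mathcal Y$ a ball about $0$ whose interior contains all dual points formed by the run and all $y^*(x_t)$. Its radius is $O(1)$, and it changes neither the run nor the measure. Since $\Phi\ge f(\cdot,0)$, the function $\Phi$ is coercive and the initial gap is at most $|\sigma|\omega T+O(1)$.

Finally, replace $f$ by $a^2f(\cdot/a)$ and $\mathcal Y$ by $a\mathcal Y$, with $a=2\epsilon/\epsilon_0$. The measure is now at least $2\epsilon$, and the gap is at most $4\epsilon^2T/B+O(\epsilon^2)$. Take $T=\lfloor B\Delta/(8\epsilon^2)\rfloor$. ∎

Let $\mathcal S$ be the set of real rational functions that are analytic on $\{|z|>1\}\cup\{\infty\}$ and omit $(-\infty,0]$ there. This set is closed under reciprocals. Let $\mathbb P_r$ be the Poisson measure on the unit circle seen from $1+r$.

**Lemma 3.** *For $\varphi\in\mathcal S$ and $0<s\le r\le1$,*
$$\varphi(1+s)\le\frac{r^2}{s^2}\varphi(1+r),\qquad \varphi(1+r)\le\frac9{r^2}\varphi(\infty),\qquad \int|\varphi|^{1/4}\,d\mathbb P_r\le\sqrt2\,\varphi(1+r)^{1/4}.$$

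*Proof.* The first two bounds are Harnack's inequality for the positive harmonic function $\mathrm{Re}\sqrt\varphi$, in the half-plane coordinate $(z-1)/(z+1)$. The third follows from $|\varphi|^{1/4}\le\sqrt2\,\mathrm{Re}\,\varphi^{1/4}$, Poisson's formula and Fatou's lemma. ∎

## Appendix B. Proof of Proposition 2

**Step 1: quadratics.** Run the method on $\frac12x^2-\frac\lambda2y^2$, with $\lambda\in[\mu,1]$ and $y_0=1$. Then
$$\sum_{t\ge0}q_tz^{-t}=-\frac{\lambda z}{(z-1)(1+\lambda\tilde H)}.$$
The transforms of $y_t-y_0$ and $\tilde y_t-y_0$ are $H$ and $\tilde H$ times this function. A bounded sequence has a transform that is analytic in $|z|>1$. Hence, in that region, $1+\lambda\tilde H$ has no zero and $Y,\tilde Y$ have no pole.

Next take $\frac\alpha2x^2+bxy-\mu y^2$, with $|\alpha|,|b|\le\frac12$ and $k:=\alpha+b^2/(2\mu)>0$. Starting from $(1,y^*(1))$, we obtain
$$\sum_{t\ge0}(x_t-1)z^{-t}=-\frac{kz}{(z-1)(Q+\alpha+b^2Y)}.$$
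Therefore
$$Q+\alpha+b^2Y\ne0\qquad(|z|>1).\tag{7}$$

These facts show that $\mathcal S$ contains
$$\varphi_1=\frac{1+\tilde H}{1+2\mu\tilde H}=1+(1-2\mu)\frac{\tilde Y}z,\qquad \varphi_2=1+\frac Y{4Q},\qquad \varphi_3=\frac z{\eta_xQ}.$$
Indeed, let $a\ge0$. The equation $\varphi_1=-a$ gives $1+\lambda\tilde H=0$ with $\lambda=(1+2\mu a)/(1+a)$. The equation $\varphi_2=-a$ contradicts (7) with $\alpha=0$ and $b^2=1/(4+4a)$. Finally, $1/\varphi_3=(1-1/z)(1-\beta/z)$ is a product of two factors with positive real part.

**Step 2: a nonlinear cycle.** We claim that, at almost every point of the unit circle,
$$|Y|\lesssim1+|Q|+|\tilde Y|.\tag{8}$$
Exclude $z=1$, the eigenvalues of $\mathsf A$ and the zeros of $1+2\mu\tilde H$. Suppose that $|Y|\ge b^{-2}\max\{1,|Q|,|\tilde Y|\}$ at some remaining $z$, where $b>0$ is a small absolute constant.

Fix a smooth compactly supported $\chi_1$ on $\mathbb C\times\mathbb C$ that equals $1$ near $\{|x|\le1,\,|y|=1\}$ and is supported in $\{|y|>\frac12\}$. Define
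$$f^\circ=b\langle x,y\rangle-\mu|y|^2-\tfrac18\big(|y|-\tfrac14\big)_+^2-\chi_1(x,y)\Big\langle x,\Big(b+\frac Q{bY}\Big)y\Big\rangle.$$
The last term has Hessian of norm $O(b)$. On its support, the preceding term has $y$-Hessian at most $-\frac18I$. So, for small $b$, the function $f^\circ$ is $\frac34$-smooth and $2\mu$-strongly concave. Its value function is at least $\frac{b^2}2|x|^2-O(1)$.

Set
$$x_t=\frac{z^t}{bY},\qquad y_t=z^t,\qquad \tilde y_t=b\tilde Yx_t.$$
Since $|\tilde y_t|\le b^2<\frac14$, the ascent gradient is $q_t=bx_{t+1}-2\mu\tilde y_t$. It satisfies $Hq_t=y_t$ and $\tilde Hq_t=\tilde y_t$. Since $|x_t|\le b$ and $|y_t|=1$, the descent gradient is $-Qx_t$, as (1) requires.

This is therefore an orbit on which $|x_{t+1}-x_t|$ is a positive constant. Lemma 1 turns it into a run that contradicts convergence, which proves (8).

**Step 3: transfer to the real axis.** Apply the integral bound of Lemma 3 to $\varphi_1$, $1/\varphi_2$ and $\varphi_3$, each divided by its value at $1+r$, and add the results. There is a point of the unit circle at which (8) holds and all three normalized moduli are at most $(3\sqrt2)^4$. At this point,
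$$|\tilde Y|\lesssim r^{-2},\qquad |\varphi_2|\gtrsim\varphi_2(1+r),\qquad |Q|\gtrsim Q(1+r),$$
where the first bound uses $\varphi_1(\infty)=1$. Thus (8) gives
$$\varphi_2(1+r)\lesssim1+\frac1{r^2Q(1+r)}.$$
By Lemma 3, $Y(1+s)\le4Q(1+s)(r/s)^2\varphi_2(1+r)$. Since $Q(1+s)/Q(1+r)\le2s/r$, we obtain (4). ∎

## Appendix C. Proof of Theorem 1

Use (7) with $\alpha=-\frac12$ and $b^2=2\mu$. The function $Q-\frac12+2\mu Y$ has no zero on $(1,\infty)$ and tends to $+\infty$, so it is positive there.

Put $s=\Lambda\kappa^{-3/4}$ and $r=\kappa^{-1/4}$. If $Q(1+s)\le\frac14$, then $Y(1+s)\ge\kappa/8$, whereas (4) gives $Y(1+s)\lesssim\kappa/\Lambda$. This is impossible for a large absolute constant $\Lambda$. Hence $Q(1+s)>\frac14$, and so
$$\eta_x<4s(1-\beta+s).$$
This is the first claim.

It follows that $|Q(e^{is})|\ge s(1-\beta+s)/(6\eta_x)>\frac1{24}$. Since $Q(1)=0$, there is $0<\omega\le s$ for which $Q_0=Q(e^{i\omega})$ has modulus $\theta$, a small absolute constant. With $x=(\tau,\xi)\in\mathbb R\times\mathbb C$, take
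$$f^\circ=-\sigma\tau-\chi(\xi)\langle Q_0e^{i\tau},\xi\rangle-\mu y^2.$$
It is $\frac34$-smooth when $\theta$ is small.

Along $\tau_t=\omega t$, $\xi_t=e^{i\omega t}$, $\mathsf m_t=0$, we have $\nabla_\xi f^\circ=-Q_0\xi_t$ and $\partial_\tau f^\circ=-\sigma+\mathrm{Im}\,Q_0$. Choosing $\sigma=\omega/\bar\eta+\mathrm{Im}\,Q_0$ makes this an orbit. Both measures equal $\epsilon_0$ on it, where
$$\epsilon_0^2=(\omega/\bar\eta)^2+\theta^2\ge\tfrac\theta2|\sigma|\gtrsim\kappa^{3/4}|\sigma|\omega.$$
Lemma 2 completes the proof. ∎

## Appendix D. Proof of Theorem 2

Let $s=\kappa^{-5/8}$.

**Case 1: $|\mu\tilde H(e^{i\omega})|>\frac1{12}$ for almost all $|\omega|\le s$.** On this arc $|\tilde Y|\ge\kappa/14$, so $|\varphi_1|\gtrsim\kappa$. The arc has $\mathbb P_s$-measure at least $1/(2\pi)$. Lemma 3 gives $\varphi_1(1+s)\gtrsim\kappa$, and hence $\tilde Y(1+s)\gtrsim\kappa$.

By (3), either $Y=\eta_y+(1-2\mu\eta_y)\tilde Y/z$ or $Y=\tilde Y$. In both cases $Y(1+s)\gtrsim\kappa$. Since $s\le1-\beta$, we also have $Q(1+s)\le2s/\bar\eta$. Taking $r=\Lambda\kappa^{-3/8}$ in (4) yields
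$$\kappa\lesssim\Lambda^2\kappa^{-1/8}/\bar\eta+\kappa/\Lambda.$$
For a large absolute constant $\Lambda$, this forces $\bar\eta\lesssim\kappa^{-9/8}$. Now apply Lemma 2 to $f^\circ=-\tau-\mu y^2$, with $\omega=\bar\eta$, $\sigma=\epsilon_0=1$ and $B=1/\bar\eta$.

**Case 2: otherwise.** Choose $0<\omega\le s$ such that $z=e^{i\omega}$ is not an eigenvalue of $\mathsf A$ and $|\mu\tilde H(z)|\le\frac1{12}$. Put $k_j=1+3j\mu\tilde H(z)$ for $j=1,2$. For $x=(\tau,\xi)\in\mathbb R\times\mathbb C$ and $y=(y^{(1)},y^{(2)})\in\mathbb C^2$, define
$$\begin{aligned}f^\circ={}&-\sigma\tau+\theta\,\chi(\sqrt\mu\,y)\big\langle e^{i\tau},\sqrt\mu\,(y^{(1)}+y^{(2)})\big\rangle\\&-\tfrac{3\mu}2\big(|y^{(1)}|^2+2|y^{(2)}|^2\big)+\tfrac18\big\langle\xi,\,k_1y^{(1)}-k_2y^{(2)}\big\rangle.\end{aligned}$$
For a small absolute constant $\theta$, the cutoff term has Hessian norm at most $\frac14$ and $y$-Hessian norm at most $\mu/4$. Each of the last two terms has Hessian norm at most $\frac14$. So $f^\circ$ is $\frac34$-smooth and $2\mu$-strongly concave.

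Consider
$$\tau_t=\omega t,\quad \xi_t=0,\quad q_t^{(j)}=\theta\sqrt\mu\,z^{t+1}/k_j,\quad \tilde y_t=\tilde Hq_t,\quad y_t=Hq_t.$$
We check that this is an orbit.

- The cutoff equals $1$ near $\tilde y_t$, so the ascent gradient is $\theta\sqrt\mu z^{t+1}-3j\mu\tilde y^{(j)}_t=q_t^{(j)}$.
- We have $k_1y_t^{(1)}=k_2y_t^{(2)}$, so the descent gradient in $\xi$ is zero.
- By rotation invariance, $\partial_\tau f^\circ(x_t,y_t)$ does not depend on $t$. We choose $\sigma$ so that it equals $-\omega/\bar\eta$.

At $\xi=0$, the point $y^{(j)}=\theta e^{i\tau}/(3j\sqrt\mu)$ is stationary in $y$, so it is the maximizer. Since $k_1/3-k_2/6=1/6$, Proposition 1 gives
$$\nabla\Phi(\tau,0)=\Big(-\sigma,\ \frac{\theta\sqrt\kappa}{48}e^{i\tau}\Big).$$
Its squared norm is positive and at least $\frac\theta{24}\sqrt\kappa\,|\sigma|\ge\frac\theta{24}\kappa^{9/8}|\sigma|\omega$. Lemma 2 completes the proof. ∎

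## Appendix E. Proof of Proposition 3

In this appendix, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $\ell_2$ norm of a sequence. Normalize $\inf(\Phi+g)=0$. Write $\eta=\eta_x$, $F=f-h$, $F_t=F(x_t,y_t)$, $g_t=g(x_t)$ and $a_t=\nabla_1f(x_t,y_t)$. Define
$$d_t=x_t-x_{t-1},\qquad v_t=y_t-y_{t-1},\qquad e_t=a_t-a_{t-1},$$
$$u_t=e_t-d_t/\eta,\qquad w_t=y_t-\tilde y_{t-1},\qquad \delta_t=|y_t-y^*(x_t)|.$$
Let $S$ be the unit delay, $D_j=I-S^j$, $M=\frac1n\sum_{i=1}^nS^i$ and $K=\lceil\sqrt{2\kappa}\rceil$. Then
$$|e_t|^2\le|d_t|^2+|v_t|^2,\qquad w=Pv,\qquad P=I-S+\tfrac1n(80S+4M).\tag{9}$$
For $t\ge1$, smoothness, strong concavity and the proximal optimality conditions give
$$|F(x,y_t)-F_t-\langle a_t,x-x_t\rangle|\le\tfrac12|x-x_t|^2,\tag{10}$$
$$F(x_t,y)\le F_t+\langle w_t,y-y_t\rangle+\tfrac12|w_t|^2-\tfrac\mu2|y-\tilde y_{t-1}|^2,\tag{11}$$
$$u_t-a_t=-a_{t-1}-d_t/\eta\in\partial g(x_t).\tag{12}$$

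### Step 1: a preliminary bound

Smoothness of $F(\cdot,y^*(x_t))$, the bound $|y_{t-1}-y^*(x_t)|\le R$ and (10)–(12) imply
$$\begin{aligned}
\Phi(x_t)-\Phi(x_{t-1})&\le\langle a_{t-1},d_t\rangle+R|d_t|+\tfrac12|d_t|^2,\\
g_t-g_{t-1}&\le-\langle a_{t-1},d_t\rangle-|d_t|^2/\eta,\\
F_t-F_{t-1}&\ge\langle a_{t-1},d_t\rangle-\tfrac12|d_t|^2+\tfrac12\big(|v_t|^2-|v_t-w_t|^2\big).
\end{aligned}\tag{13}$$
Let
$$V_t=(\Phi+g)(x_t)+\Phi(x_t)-F_t\ge0,\qquad \mathcal E(T)=\sum_{t=1}^T\big(|d_t|^2/\eta+|v_t|^2/n\big).$$
The causal operator $I-P$ has norm at most $1-76/n$. Summing (13) and using $2R|d_t|\le4\eta R^2+|d_t|^2/(4\eta)$ therefore gives
$$V_T+\tfrac12\mathcal E(T)\le V_0+4\eta R^2T.\tag{14}$$

### Step 2: local inequalities

*Two distant iterates.* Bound $F(x_{t-j},y_t)$ and $F(x_t,y_{t-j})$ from below by (10) and from above by (11). Add these bounds and the monotonicity inequality for $\partial g$. For $t>j$, the result is
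$$\begin{aligned}\Gamma^j_t:={}&\tfrac\mu2|D_jy_t|^2+\langle D_jw_t,D_jy_t\rangle-\langle D_ju_t,D_jx_t\rangle\\&-|D_jx_t|^2-|w_t|^2-|w_{t-j}|^2\le0.\end{aligned}$$

*A window of $n$ iterates.* Sums over $i$ run from $1$ to $n$. Put $J_t=\sum_i\langle a_{t+i-1},d_{t+i}\rangle$ and
$$\begin{aligned}
\underline F_t&=\textstyle\sum_i\big(\langle w_{t+i},v_{t+i}\rangle-\frac12|w_{t+i}|^2-\frac12|d_{t+i}|^2\big),\\
\overline F_t&=\textstyle\langle w_t,y_{t+n}-y_t\rangle+\frac12|w_t|^2+\frac12|x_{t+n}-x_t|^2+\sum_i\langle a_{t+n}-a_{t+i-1},d_{t+i}\rangle,\\
\underline g_t&=\textstyle\sum_i\langle a_{t+i-1}-a_{t-1}-d_t/\eta,\ d_{t+i}\rangle,\qquad \overline g_t=-\sum_i|d_{t+i}|^2/\eta.
\end{aligned}$$
Then
$$\underline F_t\le F_{t+n}-F_t-J_t\le\overline F_t,\qquad \underline g_t\le g_{t+n}-g_t+J_t\le\overline g_t.$$
The bounds $\underline F_t$ and $\overline g_t$ are sums of (13). The other two compare the endpoints directly by (10)–(12). Hence, with $\ell_t=F_t+g_t$,
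$$\Gamma^{\rm c}_t:=\underline F_t-\overline F_t+\underline g_t-\overline g_t\le0,\qquad \Gamma^{\rm e}_t:=-\overline F_t-\overline g_t\le\ell_t-\ell_{t+n}.$$

*Tracking.* Let $y^*=y^*(x_t)$ and $a^*=\nabla_1f(x_t,y^*)$. Bounding $F(x_s,y^*)$ and $F(x_t,y_s)$ from both sides gives
$$\tfrac\mu2|y_s-y^*|^2\le\langle a_s-a^*,x_s-x_t\rangle+|x_s-x_t|^2+\langle w_s,y^*-y_s\rangle+\tfrac12|w_s|^2.$$
Let $\mathrm{av}$ denote the average over $|s-t|\le n$. Average this inequality, use $|a_t-a^*|\le\delta_t$, and apply Young's inequality. For $t>n$ we obtain $\frac\mu8\delta_t^2\le\Gamma_t^{\rm tr}$, where
$$\begin{aligned}\Gamma^{\rm tr}_t:={}&4\kappa|\mathrm{av}(x_s-x_t)|^2+4\kappa|\mathrm{av}\,w_s|^2+\mathrm{av}\big[\langle a_s-a_t,x_s-x_t\rangle+|x_s-x_t|^2\big]\\&+\mathrm{av}\big[\tfrac12|w_s|^2-\langle w_s,y_s-y_t\rangle+\tfrac\mu2|y_s-y_t|^2\big].\end{aligned}$$

### Step 3: summing the local forms

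Each $\Gamma$ above is a quadratic form in the increments $d,v,e$. In this step, these are arbitrary finitely supported sequences on $\mathbb Z$ that satisfy (9).

Identify each operator with its Fourier symbol, so that $|S|=1$. Put $\phi=1-\mathrm{Re}\,M\ge0$. We use the elementary bounds
$$|1-M|^2\le2\phi,\qquad |M|^2\ge1-2\phi,\qquad |(1-S)M|\le\tfrac2n,\qquad |1-S^{n+1}|^2\le8\phi.$$
The last one is the average over $i$ of $|1-S^{n+1}|^2\le2|1-S^i|^2+2|1-S^{n+1-i}|^2$. They imply
$$|P|^2\le8\phi+O(1/n),\tag{15}$$
$$\mathrm{Re}[P(1-S)]\ge|1-S|^2\big(1-4\phi-O(1/n)\big),\tag{16}$$
$$n\,\mathrm{Re}[P(1-M)]-\tfrac n2|P|^2\ge72\phi-O(1/n).\tag{17}$$

For (15), write $P=(1-S)(1-M)+O(1/n)$. For (16), put $\gamma=1-80/n$ and add
$$\mathrm{Re}[(1-\gamma S)(1-S)]\ge-|1-S|^2,\qquad \tfrac4n\mathrm{Re}[M(1-S)]=|1-S|^2\big(2|M|^2+\tfrac4n\mathrm{Re}\,M\big).$$
For (17), use $\mathrm{Re}(1-S)=\frac12|1-S|^2$ to expand the left side as
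$$-\mathrm{Re}(S-S^{n+1})+80\phi+4\big(\phi-|1-M|^2\big)+O(1/n).$$
The first and third terms are each at least $-4\phi$.

Let $\mathcal H=\langle v,(I-M)v\rangle\ge0$ and $Z=\sum_i\|D_id\|^2$. We have $D_jw=P(I-S)D_jy$ and $\langle D_jd,D_jx\rangle=\frac12\|D_jd\|^2\ge0$. Parseval's identity, (15) and (16) give
$$\sum_t\Gamma^j_t\ge\tfrac\mu2\|D_jy\|^2+\|D_jv\|^2-32\mathcal H-\tfrac Cn\|v\|^2-2j\|e\|\|d\|-j^2\|d\|^2.$$

In $\sum_t\Gamma^{\rm c}_t$, the terms containing $1/\eta$ sum to $Z/(2\eta)$. The terms containing $a$ sum to
$$\sum_i\langle SD_ia,D_id\rangle\ge-\frac Z{4\eta}-\eta n^3\|e\|^2.$$
The terms containing $w$ sum to $n\langle P(I-M)v,v\rangle-\frac{n+1}2\|Pv\|^2$. So (15) and (17) give
$$\sum_t\Gamma^{\rm c}_t\ge68\mathcal H-\tfrac Cn\|v\|^2+\frac Z{4\eta}-\eta n^3\|e\|^2-n^2\|d\|^2.$$

The identity $v=\frac1KD_Ky+\frac1K\sum_{j=1}^{K-1}D_jv$ implies
$$\tfrac12\|v\|^2\le\tfrac\mu2\|D_Ky\|^2+\frac1K\sum_{j=1}^K\|D_jv\|^2.$$
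Consequently, under (5), the form $\Gamma^0=\Gamma^{\rm c}+\Gamma^K+\frac1K\sum_{j=1}^K\Gamma^j$ satisfies
$$\sum_t\Gamma^0_t\ge\tfrac14\|v\|^2+\frac Z{4\eta}-C_1\kappa\|d\|^2\tag{18}$$
for an absolute constant $C_1$.

The product of $P$ with any sum of at most $2n+1$ consecutive shifts has norm $O(1)$. Also, the sequence $x_{t+j}+x_{t-j}-2x_t$ has norm at most $j\|D_jd\|$. These facts give
$$\sum_t\Gamma^{\rm e}_t\ge\frac n\eta\|d\|^2-C\|v\|^2-n^2\|d\|\big(\|d\|+\|e\|\big)\ge\frac n{2\eta}\|d\|^2-C\|v\|^2,\tag{19}$$
$$\frac{n^2}\kappa\sum_t\Gamma^{\rm tr}_t\lesssim n^3Z+\|v\|^2+\frac{n^4}\kappa\|d\|\big(\|d\|+\|e\|\big)\lesssim\frac Z\eta+\|v\|^2+\kappa\|d\|^2.\tag{20}$$
The last inequality uses $\eta n^3\le1$ and $n^4\le\kappa^{3/2}$.

Since $\kappa\eta/n$ is small, (18)–(20) show that, for a small absolute constant $c_1$, the form
$$\Gamma_t=\Gamma^0_t+2(C_1+1)\frac{\kappa\eta}n\Gamma^{\rm e}_t-c_1\Big(|v_t|^2+\kappa|d_t|^2+\frac{8n^2}\kappa\Gamma_t^{\rm tr}\Big)$$
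satisfies $\sum_t\Gamma_t\ge0$ on all these finitely supported sequences.

### Step 4: returning to the run

By Step 2, the actual iterates satisfy, for $t>K$,
$$\Gamma_t\le2(C_1+1)\frac{\kappa\eta}n(\ell_t-\ell_{t+n})-c_1\Big(|v_t|^2+\kappa|d_t|^2+\frac{n^2}{\kappa^2}\delta_t^2\Big).\tag{21}$$
To apply Step 3, we cut off the increments and estimate the error.

Express all forms through inner products of the normalized increments $d/\sqrt\eta$, $v/\sqrt n$ and $e/\sqrt n$. Their indices lie within $3K$ of $t$. Call the sum of the absolute coefficients the *weight*. We claim that
$$\Gamma_t=\Gamma'_t+B_t-B_{t-1},$$
where $\Gamma'$ has weight $O(K)$ and $B$ has weight $O(K^2)$. There are three kinds of terms.

- The $d$–$d$ terms have weight $O(K+\eta\kappa+\eta n^4)=O(K)$.
- The $d$–$e$ terms have weight $O\big((K+n^2)\sqrt{n\eta}\big)=O(K)$.
- For the $v$–$v$ terms, note that $w_s$ equals $v_s-v_{s-1}$ plus a combination with coefficient sum $O(1/n)$. Thus $|w_s|^2$ and $\mu|D_jy_t|^2$ have weight $O(n)$. After telescoping, so do $n^2|\mathrm{av}\,w_s|^2$ and the $v$-part of $\underline F_t$. The remaining terms have the form $\langle w_s,U_s\rangle$, with total coefficient $O(1)$, where $U_s$ is a sum of at most $K$ consecutive increments $v$. For these, use
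$$\langle v_s-v_{s-1},U_s\rangle=\langle v_s,U_s\rangle-\langle v_{s-1},U_{s-1}\rangle-\langle v_{s-1},U_s-U_{s-1}\rangle.$$
They contribute weight $O(nK)$ to $B$ and weight $O(K)$ to $\Gamma'$.

By (5), $t_0\ge10K$. For $T\ge3t_0$, let $\chi_t$ rise linearly from $0$ to $1$ on $[t_0,2t_0]$, equal $1$ until $T$, fall linearly to $0$ at $2T$, and vanish elsewhere. Apply Step 3 to $(\chi d,\chi v,\chi e)$.

For $|i|,|j|\le3K$, the quantity $|\chi_t^2-\chi_{t+i}\chi_{t+j}|$ is $O(K\eta)$ near the first ramp, $O(K/T)$ near the second, and zero elsewhere. Summing the $B$ terms by parts, we obtain
$$\sum_t\chi_t^2\Gamma_t\ge-C\kappa\big(\eta\,\mathcal E(3t_0)+\mathcal E(3T)/T\big).\tag{22}$$

It remains to bound
$$\sum_t\chi_t^2(\ell_t-\ell_{t+n})=\sum_t(\chi_t^2-\chi_{t-n}^2)\ell_t.$$
The positive coefficients sum to $n$ and occur at $t\le3t_0$. There, $\ell_t\le V_t\lesssim\Delta$ by (14). The negative coefficients have size $O(n/T)$, and (11) gives $-\ell_t\le\Phi(x_t)-F_t\le\frac\kappa2|w_t|^2$.

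Combining these bounds with (21), (22) and $\mathcal E(3t_0)\lesssim\Delta$ yields
$$\sum_{t=2t_0}^T\Big(|v_t|^2+\kappa|d_t|^2+\frac{n^2}{\kappa^2}\delta_t^2\Big)\le C\kappa\eta\Delta+C_\kappa\frac{\mathcal E(3T)}T,$$
where $C_\kappa$ does not depend on $T$. The right side is bounded in $T$ by (14), so $\mathcal E(\infty)<\infty$. Its last term therefore tends to zero, and (6) follows. ∎

## Appendix F. Proofs of Corollary 1 and Theorem 3

**Corollary 1.** The diameter $R$ enters the bound (6) only through (14) with $T\le3t_0$. There it can be replaced by $\max_{1\le t\le3t_0}|y_{t-1}-y^*(x_t)|$.

Consider an unconstrained run, and let $T_1\ge3t_0$. Restrict $x$ to a closed ball containing $x_0,\dots,x_{T_1}$. Restrict $y$ to a ball containing $y_0,\dots,y_{T_1}$ and the image of the first ball under $y^*$. The first $T_1$ iterates are unchanged, and so are $\Phi$ and $y^*$ on the primal ball.

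Proposition 3 then bounds the sum in (6), taken up to $T_1$, independently of $T_1$. Hence $d$, $v$ and $\delta$ are square summable. The first two lines of (13), with $|v_t|+\delta_t$ in place of $R$, show that $\Phi(x_t)$ is bounded above. So $x_t$ is bounded by Assumption 1, and then $y_t$ and $\tilde y_t$ are bounded by Proposition 1. ∎

**Theorem 3.** By (12), $u_t\in\nabla_1f(x_t,y_t)+\partial g(x_t)$. The ascent update gives $w_t\in\nabla_2f(x_t,\tilde y_{t-1})-\partial h(y_t)$. Smoothness and nonexpansiveness of the proximal mapping yield
$$\rho(x_t,y_t)\le|u_t|+2|w_t|,\qquad |G(x_t)|\le\mathrm{dist}\big(0,\nabla\Phi(x_t)+\partial g(x_t)\big)\le|u_t|+\delta_t.$$
Since $\kappa\eta^2\le1$, (6) and (9) imply
$$\sum_{t\ge3t_0}\rho(x_t,y_t)^2\lesssim\frac\Delta\eta,\qquad \sum_{t\ge3t_0}|G(x_t)|^2\lesssim\Big(\frac1\eta+\frac{\kappa^3\eta}{n^2}\Big)\Delta.$$
Both tunings satisfy (5) when $c$ is small. Under the first, $t_0=O(\kappa^{3/4})$ and the first sum is $O(\kappa^{3/4}\Delta)$. Under the second, $t_0=O(\kappa^{9/8})$ and the second sum is $O(\kappa^{9/8}\Delta)$. Bounding the smallest summand by the average proves both claims. ∎
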